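# A SHRINKING PROJECTION ALGORITHM WHOSE SUBPROBLEMS ARE TESTED ONLY ON THE SHRINKING SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shrinking projection algorithm is studied for a monotone equilibrium problem and finitely many maximal monotone inclusions with a common solution in a Hilbert space. Every proximal subproblem may be solved inexactly, and it is tested only against the points that have not yet been discarded. If the step sizes, relaxation parameters and weights stay away from zero and no cut has full depth, the iterates converge in norm to the nearest common solution. A single cut of full depth after the first iteration can destroy convergence. For depths bounded away from both extremes, the best residual of the original problem is $O(n^{-1/2})$, and an error bound gives a rate in norm. In infinite dimensions the latter rate is optimal, up to a constant, for every error bound modulus with $\sigma(\tau)\le\tau/10$.

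*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K15.

*Key words and phrases.* Equilibrium problem; Monotone operator; Inexact resolvent; Shrinking projection; Convergence rate.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $U$ is its closed unit ball, and $C\subset H$ is nonempty, closed and convex. The metric projection $P_C$ satisfies

$$\|w-P_Cx\|^2\le\|w-x\|^2-\|P_Cx-x\|^2,\quad \forall x\in H,\ w\in C. \tag{1}$$

For a bifunction $B:C\times C\to\mathbb R$, let $Sol(B)=\{x\in C:B(x,\lambda)\ge0,\ \forall\lambda\in C\}$ be the solution set of the equilibrium problem [4]. Given monotone operators $A_m,B_m$ and $x_1\in H$, we seek the point nearest to $x_1$ in

$$\Phi=Sol(B)\cap\bigcap_{m=1}^N(A_m+B_m)^{-1}(0). \tag{2}$$

For inverse-strongly monotone $A_m$, Cho [6, Theorem 3.1] stated a strong convergence theorem, without a rate, for a shrinking projection algorithm [16]. The algorithm builds sets $H=C_1\supset C_2\supset\cdots\supset\Phi$. It treats the inclusions by exact forward-backward steps and the bifunction by a point $y_n\in C$ with

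$$\eta_nB(y_n,\lambda)+\langle\lambda-y_n,y_n-x_n\rangle\ge0,\quad\forall\lambda\in C\cap C_n. \tag{3}$$

Condition (3) is weaker than the resolvent inequality, which involves all $\lambda\in C$. The proof in [6] obtains the equilibrium inequality at the limit for $\lambda$ in the shrinking sets, and passes directly to membership in $Sol(B)$. This passage needs an argument, because a monotone problem can acquire new solutions when it is restricted to a set containing its solutions. Theorem 3.2 shows that such solutions can trap the iterates. In cutting-plane methods a related difficulty is handled by assumptions of paramonotone type; see [7].

The general strong convergence results known to us do not cover (3). The principle of Bauschke and Combettes [2] requires a separate verification that cluster points are solutions, which is exactly the issue here. The relative error criteria of Solodov and Svaiter [12, 13], and the recent inexact warped resolvent methods of [9], concern approximate steps for the unrestricted operator. Rates in norm are known for best approximation with unrestricted projection-type steps. Pang [11] obtained $O(n^{-1/2})$ for Haugazeau's method under linear regularity, and Barros, Guigues, Behling and Santos [1] treated Halpern's method under Hölder error bounds.

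We weaken the error criterion of [12] so that it has to hold only on $C_n$, and we use it for all $N+1$ subproblems. The operators are arbitrary maximal monotone operators with a common zero, and the step sizes, relaxation parameters and weights are bounded away from zero. A parameter $\theta_n$ controls the depth of the cuts, with $\theta_n=0$ corresponding to [6].

- Strong convergence holds whenever all $\theta_n\in[0,1)$, however fast $\theta_n$ tends to $1$ (Theorem 3.1(a)). It can fail if $\theta_j=1$ for one $j\ge2$ (Theorem 3.2).
- The algorithm of [6], with (3) as it stands, converges strongly. Under a linear error bound its error is $O(n^{-1/2})$ (Corollary 3.4).
- If $\theta_n$ stays in a compact subset of $(0,1)$, the exponents of [1, 11] are attained despite the weaker test (Theorem 3.1(c)). In infinite dimensions, and for moduli with $\sigma(\tau)\le\tau/10$, no method that accesses $A_m$ through its values does better by more than a constant (Theorem 3.3).

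The proof keeps a ball around each solution inside $C_n$. It is familiar from ellipsoid methods for fixed points that such a ball survives while the steps are long; see, e.g., [8]. The new point is that it also survives when a step is short only because $C_n$ obstructs it.

Section 2 contains the definitions and lemmas. Section 3 contains the main theorem, two sharpness results, and corollaries on splitting methods.

## 2. Preliminaries

Standard facts on monotone operators and convex functions are taken from [3]. A mapping $A$ is $\nu$-inverse-strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$, that is, if $I-2\nu A$ is nonexpansive. By the Kirszbraun-Valentine theorem, such a mapping on $C$ extends to $H$ with the same constant.

Let $M:H\to2^H$ be maximal monotone and let $Res^M_\mu=(I+\mu M)^{-1}$. Both $Res^M_\mu$ and $I-Res^M_\mu$ are nonexpansive, and $\|x-Res^M_\mu x\|$ is nondecreasing in $\mu>0$. If $w_j\rightharpoonup w$ and $w_j-Res_\mu^Mw_j\to0$, then $0\in Mw$. For $\varepsilon\ge0$, the enlargement of $M$ [5] is

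$$M^\varepsilon s=\{u\in H:\langle u-v,s-w\rangle\ge-\varepsilon,\ \forall(w,v)\in Graph(M)\}.$$

The bifunction $B$ is assumed to satisfy, for all $x,y,z\in C$:

(R1) $B(x,x)=0$;

(R2) $B(x,y)+B(y,x)\le0$;

(R3) $\limsup_{\tau\downarrow0}B(\tau z+(1-\tau)x,y)\le B(x,y)$;

(R4) $B(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** [15] *Put $M_Bx=\{v\in H:B(x,\lambda)\ge\langle v,\lambda-x\rangle,\ \forall\lambda\in C\}$ for $x\in C$, and $M_Bx=\emptyset$ otherwise. Then $M_B$ is maximal monotone and $M_B^{-1}(0)=Sol(B)$.*

**Definition 2.2.** Let $M$ be maximal monotone, let $K\subset H$ be nonempty, closed and convex, and let $\mu>0$ and $\beta\in[0,1)$. A point $t$ is a *$K$-step for $M$ from $x$*, with step size $\mu$ and tolerance $\beta$, if there are $s,e\in H$, $\varepsilon\ge0$ and $u\in M^\varepsilon s$ such that $t=x-\mu u-e$, $\|t-s\|\le\|x-s\|$ and

$$\|t-s\|^2+2\mu\varepsilon+2\langle e,\lambda-s\rangle\le\beta\|x-s\|^2,\quad\forall\lambda\in K. \tag{4}$$

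We call $s$ the *trial point* and $e$ the *multiplier*.

If $K=H$, then (4) forces $e=0$ and becomes the hybrid proximal extragradient criterion of [12]. Every step meeting that criterion, including the exact resolvent, is a $K$-step for every $K$. No separate bound on $\|e\|$ is imposed. Note that $\|x-t\|\le2\|x-s\|$.

We use the conventions $\infty\cdot0=0$ and $\infty\, U=H$.

**Lemma 2.3.** *Let $t$ be a $K$-step as in Definition 2.2.*

(a) *If $0\in Mp$ and $p+rU\subset K$ with $r\in(0,\infty]$, then*
$$\|t-p\|^2\le\|x-p\|^2-(1-\beta)\|x-s\|^2-2r\|e\|.$$

(b) *For every $\lambda\in K$,*
$$\|\lambda-Res^M_\mu\lambda\|\le4\|x-s\|+\|e\|+2\|x-\lambda\|.$$

*Proof.* (a) Since $\langle u,s-p\rangle\ge-\varepsilon$,

$$\begin{aligned}\|x-p\|^2-\|t-p\|^2&=\|x-s\|^2-\|t-s\|^2+2\langle\mu u+e,s-p\rangle\\&\ge\|x-s\|^2-\big(\|t-s\|^2+2\mu\varepsilon+2\langle e,p-s\rangle\big).\end{aligned}$$

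If $e=0$, apply (4) with $\lambda=p$. Otherwise $r<\infty$, and we apply it with $\lambda=p+re/\|e\|$.

(b) Put $\hat x=Res^M_\mu x$. As $(x-\hat x)/\mu\in M\hat x$, we have $\langle\hat x-t-e,s-\hat x\rangle\ge-\mu\varepsilon$, that is,
$$\|s-\hat x\|^2\le\langle s-t-e,s-\hat x\rangle+\mu\varepsilon.$$
Young's inequality and (4) give

$$\|s-\hat x\|^2\le\|s-t-e\|^2+2\mu\varepsilon\le\|x-s\|^2+2\langle e,t-\lambda\rangle+\|e\|^2.$$

Hence $\|s-\hat x\|\le\|x-s\|+\|e\|+\|t-\lambda\|$, and so $\|x-\hat x\|\le4\|x-s\|+\|e\|+\|x-\lambda\|$. The claim follows because $I-Res^M_\mu$ is nonexpansive. □

**Lemma 2.4.** *Let $K$ be closed and convex with $C\cap\operatorname{int}K\ne\emptyset$. Let $\eta>0$, $x\in H$ and $y\in C$ satisfy*
$$\eta B(y,\lambda)+\langle\lambda-y,y-x\rangle\ge0,\quad\forall\lambda\in C\cap K.$$
*Then $y$ is a $K$-step for $M_B$ from $x$, with step size $\eta$, tolerance $0$ and trial point $y$.*

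*Proof.* Denote the left side by $f(\lambda)$, and put $f=+\infty$ off $C$. This function is proper, convex, lower semicontinuous and nonnegative on $K$, and its domain meets $\operatorname{int}K$. The Fenchel duality theorem therefore gives $e\in H$ with

$$f(\lambda)+\langle e,\lambda\rangle\ge S:=\sup_{w\in K}\langle e,w\rangle,\quad\forall\lambda\in C.$$

Put $\eta\varepsilon=\langle e,y\rangle-S$ and $\eta u=x-y-e$. Taking $\lambda=y$ shows that $\varepsilon\ge0$. The displayed inequality now reads $B(y,\lambda)\ge\langle u,\lambda-y\rangle-\varepsilon$.

If $v\in M_B\lambda$, then $B(\lambda,y)\ge\langle v,y-\lambda\rangle$. Adding and using (R2), we get $\langle u-v,y-\lambda\rangle\ge-\varepsilon$. Thus $u\in M_B^\varepsilon y$. With $s=t=y$, the left side of (4) equals $2(\langle e,\lambda\rangle-S)$, which is nonpositive on $K$. □

Let $D>0$. A *modulus* is a function $\sigma$ on $[0,D]$ such that $\sigma(0)=0$ and $\sigma(\tau)/\tau$ is positive and nondecreasing on $(0,D]$. Put

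$$\mathcal E_n(\sigma)=\sup\big\{\sqrt{D\tau}:0<\tau\le D,\ n\sigma(\tau)^2\le D\tau\big\}.$$

Then $\mathcal E_n(\sigma)\to0$. For the Hölder modulus $\sigma(\tau)=\kappa^{-1}D(\tau/D)^q$ with $q\ge1$,

$$\mathcal E_n(\sigma)=D\min\big\{1,(\kappa^2/n)^{1/(4q-2)}\big\}. \tag{5}$$

## 3. Main results

Let $M_0,\dots,M_N$ be maximal monotone, with $\Phi=\bigcap_{m=0}^NM_m^{-1}(0)\ne\emptyset$. Problem (2) corresponds to $M_0=M_B$ and $M_m=A_m+B_m$. Fix a tolerance $\beta\in[0,1)$ and consider

$$\begin{cases}x_1\in H,\quad C_1=H,\\ y_n\text{ is a }C_n\text{-step for }M_0\text{ from }x_n\text{ with step size }\mu_{n,0},\\ t_{n,m}\text{ is a }C_n\text{-step for }M_m\text{ from }y_n\text{ with step size }\mu_{n,m},\quad 1\le m\le N,\\ z_n=\alpha_n\sum_{m=1}^N\varphi_{n,m}t_{n,m}+(1-\alpha_n)x_n,\\ C_{n+1}=\{w\in C_n:\|z_n-w\|^2+\theta_n\alpha_n\Gamma_n\le\|x_n-w\|^2\},\\ x_{n+1}=P_{C_{n+1}}x_1.\end{cases} \tag{6}$$

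To define $\Gamma_n$, let $s_{n,m}$ and $e_{n,m}$, $0\le m\le N$, be the trial points and multipliers of the steps, and put

$$R_n^2=\|x_n-s_{n,0}\|^2+\sum_{m=1}^N\varphi_{n,m}\|y_n-s_{n,m}\|^2,\qquad E_n=\|e_{n,0}\|+\sum_{m=1}^N\varphi_{n,m}\|e_{n,m}\|.$$

Then $\Gamma_n=(1-\beta)R_n^2+r_nE_n$, where $r_1=\infty$ and

$$r_{n+1}=\begin{cases}r_n,&E_n\ge6R_n,\\ \min\{r_n,(1-\theta_n)(1-\beta)R_n/6\},&E_n<6R_n.\end{cases} \tag{7}$$

If $\theta_n\equiv0$, none of these quantities has to be computed.

Write $x^*=P_\Phi x_1$ and $D=\|x_1-x^*\|$. For a lower bound $\mu>0$ of the step sizes, the residual of the original, unrestricted problem is
$$\rho(x)=\max_{0\le m\le N}\|x-Res^{M_m}_\mu x\|.$$
Put $\rho_n^*=\min_{k\le n}\rho(x_k)$. An *error bound with modulus $\sigma$* is the condition

$$\rho(x)\ge\sigma(d(x,\Phi))\quad\text{whenever }\|x-x^*\|\le D. \tag{8}$$

**Theorem 3.1.** *Let $M_0,\dots,M_N$ be maximal monotone with $\Phi\ne\emptyset$. Assume that $\alpha_n\in[a,1]$, $\mu_{n,m}\ge\mu$, $\varphi_{n,m}\ge\varphi$ and $\sum_{m=1}^N\varphi_{n,m}=1$, where $a,\mu,\varphi>0$. Let $\theta_n\in[0,1)$ for every $n$. Then (6) is well defined, and the following hold for every choice of the steps.*

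(a) *The sequence $\{x_n\}$ converges to $P_\Phi x_1$ in norm.*

(b) *Suppose that $D>0$ and $\theta_n\le b<1$ for all $n$, and put $\gamma=a(1-b)(1-\beta)\varphi^2/196$. Then $\rho_n^*\le2D\gamma^{-1/2}n^{-1/4}$. If (8) holds, then*
$$\|x_{n+1}-x^*\|\le\frac8\gamma\,\mathcal E_n(\tilde\sigma),\quad\text{where }\tilde\sigma(\tau)=\sigma(\tau)^2/\tau.$$

(c) *Suppose, in addition to the assumptions of* (b), *that $\theta_n\ge\theta>0$ for all $n$. Then $\rho_n^*\le D/\sqrt{\theta\gamma n}$. If (8) holds, then*
$$\|x_{n+1}-x^*\|\le\frac2{\sqrt{\theta\gamma}}\,\mathcal E_n(\sigma).$$

*Proof.* *Step 1.* We show by induction that

$$r_n>0\quad\text{and}\quad\Phi+r_nU\subset C_n. \tag{9}$$

This is clear for $n=1$. Assume it for $n$. The set $C_n$ is nonempty, closed and convex, so $x_n$ exists. The steps exist because exact resolvents qualify. If $r_n=\infty$, then $C_n=H$ and $E_n=0$, so $\Gamma_n$ is finite in all cases.

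Let $p\in\Phi$. Lemma 2.3(a), applied to all $N+1$ steps, and the convexity of $\|\cdot\|^2$ give

$$\|x_n-p\|^2-\|z_n-p\|^2\ge\alpha_n\big((1-\beta)R_n^2+2r_nE_n\big)=\alpha_n(\Gamma_n+r_nE_n). \tag{10}$$

By the Cauchy-Schwarz inequality,

$$\|x_n-z_n\|\le2\alpha_n\Big(\|x_n-s_{n,0}\|+\sum_{m=1}^N\varphi_{n,m}\|y_n-s_{n,m}\|\Big)\le3\alpha_nR_n.$$

Hence the affine function $g(w)=\|x_n-w\|^2-\|z_n-w\|^2-\theta_n\alpha_n\Gamma_n$ is Lipschitz with constant $6\alpha_nR_n$. By (10),

$$g(p)\ge\alpha_n\big((1-\theta_n)(1-\beta)R_n^2+r_nE_n\big)\ge6\alpha_nR_nr_{n+1}.$$

The last inequality uses the second summand if $E_n\ge6R_n$, and the first summand otherwise. Thus $g\ge0$ on $p+r_{n+1}U$. Since $r_{n+1}\le r_n$, this ball lies in $C_{n+1}$. Finally, $E_n<6R_n$ implies $R_n>0$, so $r_{n+1}>0$. This proves (9).

*Step 2.* Put $\delta_n=D-\|x_n-x_1\|$ and $d_n=d(x_n,\Phi)$. Apply (1) on $C_n$ with $w=x^*$ and with $w=x_{n+1}$. This shows that $\{\delta_n\}$ is nonnegative and nonincreasing, and that

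$$\|x_n-x^*\|^2\le D^2-\|x_n-x_1\|^2\le2D\delta_n, \tag{11}$$

$$\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x_1\|^2-\|x_n-x_1\|^2\le2D(\delta_n-\delta_{n+1}). \tag{12}$$

In particular, $\sum_n\|x_{n+1}-x_n\|^2\le D^2$. The triangle inequality and (11) give $\delta_n\le d_n\le\|x_n-x^*\|\le D$.

Since $x_{n+1}\in C_{n+1}$, we have $\|x_n-z_n\|\le2\|x_{n+1}-x_n\|$, and the first inequality in

$$\theta_n\alpha_n\Gamma_n\le\|x_{n+1}-x_n\|^2,\qquad\alpha_n\Gamma_n\le4d_n\|x_{n+1}-x_n\|. \tag{13}$$

The second follows from (10) with $p=P_\Phi x_n$, because the left side of (10) is then at most $2d_n\|x_n-z_n\|$.

Next apply Lemma 2.3(b) with $\lambda=x_n\in C_n$. For $m=0$ the resulting bound is at most $4R_n+E_n$. For $m\ge1$ it is at most $4R_n/\sqrt\varphi+E_n/\varphi+4R_n$, since $\|x_n-y_n\|\le2R_n$. As $\mu\le\mu_{n,m}$ and $\varphi\le1$, we obtain

$$\varphi\,\rho(x_n)\le8R_n+E_n. \tag{14}$$

*Step 3.* We prove (a). By (13), $\Gamma_n\to0$, so $R_n\to0$ and $r_nE_n\to0$.

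If $E_n<6R_n$ for infinitely many $n$, then $E_n\to0$ along those indices. Otherwise (7) shows that $\{r_n\}$ is eventually constant, with a value in $(0,\infty]$, and therefore $E_n\to0$. In both cases (14) gives a subsequence with $\rho(x_{n_j})\to0$.

We may assume that $x_{n_j}\rightharpoonup\bar x$. Then $\bar x\in\Phi$, and so
$$D\le\|\bar x-x_1\|\le\liminf_{j\to\infty}\|x_{n_j}-x_1\|.$$
Since $\{\delta_n\}$ is monotone, $\delta_n\to0$. Now (11) gives $x_n\to x^*$.

*Step 4.* From now on, let $D>0$ and $\theta_n\le b$. We claim that

$$\alpha_n\Gamma_n\ge\gamma\,\rho_n^*\,\rho(x_n). \tag{15}$$

Whenever $E_k<6R_k$, inequality (14) gives $R_k\ge\varphi\rho(x_k)/14$. The radius can decrease only at such indices, so
$$r_n\ge(1-b)(1-\beta)\varphi\rho_n^*/84.$$
If $E_n<6R_n$, then $\Gamma_n\ge(1-\beta)R_n^2\ge(1-\beta)\varphi^2\rho(x_n)^2/196$. If $E_n\ge6R_n$, then (14) gives $E_n\ge3\varphi\rho(x_n)/7$, and hence
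$$\Gamma_n\ge r_nE_n\ge(1-b)(1-\beta)\varphi^2\rho_n^*\rho(x_n)/196.$$
This proves (15).

For $k\le n$, inequalities (13) and (15) give $\|x_{k+1}-x_k\|\ge\gamma(\rho_n^*)^2/(4D)$. Under the assumptions of (c), they also give $\|x_{k+1}-x_k\|^2\ge\theta\gamma(\rho_n^*)^2$. Both residual estimates now follow from $\sum_k\|x_{k+1}-x_k\|^2\le D^2$.

*Step 5.* Assume (8). Fix $n$ and put $\delta=\delta_{n+1}$. By (11), we may suppose that $\delta>0$. For $k\le n$ we have
$$\rho_k^*\ge\sigma(\delta_k),\qquad\rho(x_k)/d_k\ge\sigma(\delta_k)/\delta_k.$$
Hence (13) and (15) give $\|x_{k+1}-x_k\|\ge c\,\psi(\delta_k)$, where $(c,\psi)=(\gamma/4,\tilde\sigma)$ in case (b) and $(c,\psi)=(\sqrt{\theta\gamma},\sigma)$ in case (c). In both cases $c\le1$ and $\psi$ is a modulus.

We finish with a recursion of the kind used in [11]. By (12),

$$\frac1{\delta_{k+1}}-\frac1{\delta_k}\ge\frac{\delta_k-\delta_{k+1}}{\delta_k^2}\ge\frac{c^2\psi(\delta_k)^2}{2D\delta_k^2}\ge\frac{c^2\psi(\delta)^2}{2D\delta^2}.$$

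Summing over $k\le n$ gives $nc^2\psi(\delta)^2\le2D\delta$. For $\tau=c^2\delta/2$ we have $\psi(\tau)\le c^2\psi(\delta)/2$, so $n\psi(\tau)^2\le D\tau$. Thus $D\tau\le\mathcal E_n(\psi)^2$. By (11),
$$\|x_{n+1}-x^*\|^2\le2D\delta\le4\mathcal E_n(\psi)^2/c^2.$$
This proves (b) and (c). □

The algorithm uses neither $D$ nor $\sigma$. The inclusion $C_{n+1}\subset C_n$ entered the proof only through $\langle x_1-x_n,x_{n+1}-x_n\rangle\le0$. Hence Theorem 3.1 remains true if, in the definition of $C_{n+1}$, the set $C_n$ is replaced by the larger set $\{w:\langle x_1-x_n,w-x_n\rangle\le0\}$. Only two half-spaces are then stored.

With exact resolvents, cuts of full depth are harmless [2]. This is no longer so under (3).

**Theorem 3.2.** *Let $\{\theta_n\}\subset[0,1]$ satisfy $\theta_j=1$ for some $j\ge2$. There are a problem (2) in $\mathbb R^2$ and a run of (6), satisfying all the other assumptions of Theorem 3.1, such that every $y_n$ satisfies (3) with $\eta_n=\mu_{n,0}$ and $\{x_n\}$ is eventually constant at a point outside $\Phi$.*

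*Proof.* Identify $H=C=\mathbb R^2$ with $\mathbb C$. Let $B(x,y)=\langle ix,y-x\rangle$, so that $M_0x=ix$. Take $N=1$, $M_1=0$, $t_{n,1}=s_{n,1}=y_n$, $e_{n,1}=0$, $\beta=0$ and $x_1=1$. Then $\Phi=\{0\}$.

For $n\le j$, use the exact resolvent $y_n=x_n/(1+i\eta_n)$. Then
$$E_n=0,\qquad x_n-y_n=i\eta_ny_n,\qquad|y_n|^2=|x_n|^2-R_n^2.$$

Whenever $0\in\operatorname{int}C_n$, we have $x_n\ne0$, and the projection inequality gives $\operatorname{Re}x_n\ge|x_n|^2>0$. For $n<j$, take $\alpha_n=1/2$ and choose $\eta_n>0$ so small that $\operatorname{Re}y_n>0$. Then $|z_n|^2=|x_n|^2-\frac34R_n^2$ with $R_n>0$, so $0\in\operatorname{int}C_{n+1}$. By induction, $0\in\operatorname{int}C_j$.

Since $1\notin C_j$, the vector $1-x_j$ is a nonzero nonnegative combination of the outer normals $iy_1,\dots,iy_{j-1}$ of the cuts. These have positive imaginary parts, so $\arg x_j\in(-\pi/2,0)$. For every small $\xi>0$ we can therefore choose $\eta_j>0$ with $\arg y_j=-\pi/2-\xi$.

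Take $\alpha_j=1$ and put $\omega=\exp(-i\xi)$. Since $\theta_j=1$,
$$C_{j+1}=\{w\in C_j:\langle x_j-y_j,w-y_j\rangle\le0\}=\{w\in C_j:\langle\omega,w\rangle\le0\},\qquad r_{j+1}=0.$$
The projection of $1$ onto the new half-plane is $\bar x=i\omega\sin\xi\ne0$. For small $\xi$ it lies in $C_j$, so $x_{j+1}=\bar x$. Moreover,
$$B(\bar x,\lambda)=-\langle\omega,\lambda\rangle\sin\xi\ge0,\quad\forall\lambda\in C_{j+1}.$$

For $n>j$, take $\alpha_n=\eta_n=1$ and $y_n=\bar x$. This point satisfies (3). It is a $C_n$-step with $s=\bar x$, $u=-e=i\bar x$ and $\varepsilon=0$. We get $z_n=\bar x$, $\Gamma_n=0$ and $C_{n+1}=C_n$, so the sequence stays at $\bar x$. □

We turn to the optimality of the norm estimate in Theorem 3.1(c). Let $H$ be infinite-dimensional and let $f$ be a unit vector. Consider (2) with

$$x_1=0,\quad C=\{f\}^\perp,\quad B\equiv0,\quad N=1,\quad B_1=0,\quad A_1=A,\quad\mu=1. \tag{16}$$

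A *method with $n$ rounds* submits finitely many points in each round, receives the values of $A$ at these points, and finally returns a point $\hat x$. Its choices are measurable functions of a random seed and of the earlier answers. It may know $C$, $D$ and $\sigma$. The proof below uses the technique of hidden directions of Nemirovski and Yudin [10]. For a lower bound within a model of projection algorithms, see [11].

**Theorem 3.3.** *Let $H$ be infinite-dimensional, let $D>0$ and $n\ge1$, and let $\sigma$ be a modulus with $\sigma(\tau)\le\tau/10$. For every method with $n$ rounds there is a $1$-inverse-strongly monotone $A:H\to H$ such that problem (16) has $d(0,\Phi)=D$ and satisfies (8), while*
$$\|\hat x-P_\Phi0\|\ge\mathcal E_n(\sigma)/100$$
*with probability at least $1/2$.*

*Proof.* Choose $\tau_0\in(0,D]$ with $n\sigma(\tau_0)^2\le D\tau_0$ and $D\tau_0\ge\frac89\mathcal E_n(\sigma)^2$. Put

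$$\tau=\frac{\tau_0}{50},\qquad h=\sigma(\tau),\qquad\ell=\frac{10h}\tau\le1,\qquad k=2\Big\lfloor\frac{D\tau}{50h^2}\Big\rfloor.$$

Since $h\le\sigma(\tau_0)/50$, we have $nh^2\le D\tau/50$. Hence $k\ge2n$ and $D\tau/50\le kh^2\le D\tau/25$.

Let $h_i=(2-i/k)h$ for $1\le i\le k$. Then $\sum_{i\ge1} h_i^2\le0.16D^2$ and $\ell\sum_{i\ge1} h_i\le0.8D$, so
$$h_0:=\Big(D^2-\sum_{i\ge1} h_i^2\Big)^{1/2}\ge\ell\sum_{i\ge1} h_i.$$

*The operator.* Let $f,v_0,\dots,v_k$ be orthonormal, with $v_1,\dots,v_k$ to be chosen later. For $1\le i\le k$, set

$$w=\ell v_0+\sqrt{1-\ell^2}\,f,\qquad a_i=v_i+w,\qquad g_i(x)=h_i+\ell h_0-\langle a_i,x\rangle.$$

As $\|a_i\|^2=2$, the mapping $F_ix=x+\max\{g_i(x),0\}a_i$ equals $2P_{\{g_i\le0\}}-I$ and is nonexpansive. Define

$$Q=\{x:\langle x,v_0\rangle\ge h_0,\ \langle x,v_i\rangle\ge-h\text{ for }1\le i\le k\},\qquad A=\tfrac12(I-F_k\cdots F_1P_Q).$$

Then $A$ is $1$-inverse-strongly monotone. In particular it is nonexpansive, so $\|Ax\|\le2\|x-Res^A_1x\|\le2\rho(x)$. Also $Res_1^{M_B}=P_C$, so $|\langle x,f\rangle|\le\rho(x)$.

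Write $x'=P_Qx$, $G_0=0$ and $G_i=\max\{G_{i-1},g_i(x')\}$. Since $\langle a_i,a_j\rangle=1$ for $i\ne j$, induction gives $F_j\cdots F_1x'=x'+\sum_{i\le j}(G_i-G_{i-1})a_i$. Thus

$$-2Ax=(x'-x)+\sum_{i=1}^k(G_i-G_{i-1})v_i+G_kw. \tag{17}$$

All three terms are nonnegative combinations of $f,v_0,\dots,v_k$. Therefore $\|x'-x\|$ and $G_k$ are at most $2\|Ax\|\le4\rho(x)$, and
$$\Phi=C\cap Q\cap\{g_1\le0,\dots,g_k\le0\}.$$

The point $\bar x=\sum_{i=0}^kh_iv_i$ lies in $\Phi$, has norm $D$, and satisfies $g_i(\bar x)=0$ for all $i$. For $p\in\Phi$,

$$\langle\bar x,p-\bar x\rangle=\sum_{i\ge1}h_i\langle a_i,p-\bar x\rangle+\Big(h_0-\ell\sum_{i\ge1}h_i\Big)\langle v_0,p-\bar x\rangle\ge0.$$

Hence $\bar x=P_\Phi0$.

*The error bound.* Put $x''=P_Cx'\in C\cap Q$ and $G=\max\{0,g_1(x''),\dots,g_k(x'')\}$. Then $G\le G_k+|\langle x,f\rangle|\le5\rho(x)$. Also $G\le3h$, because $x''\in C\cap Q$. Since $x''+(G/\ell)v_0\in\Phi$,

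$$d:=d(x,\Phi)\le5\rho(x)+\min\{5\rho(x),3h\}/\ell.$$

If $\tau\le d\le D$, then $3h/\ell\le d/2$, so $\rho(x)\ge d/10\ge\sigma(d)$. If $d<\tau$, then $\rho(x)\ge\ell d/10=d\sigma(\tau)/\tau\ge\sigma(d)$. Thus (8) holds.

*The directions.* For $1\le j\le k$, define $A^{(j)}$ like $A$, omitting the mappings $F_i$ and the constraints of $Q$ with $i>j$. It does not depend on $v_{j+1},\dots,v_k$. Put $\zeta=h/(2k)\le h/4$. Suppose that $|\langle x,v_i\rangle|\le\zeta$ for all $i\ge j$. Then $P_Q$ leaves these coordinates unchanged, and $g_i(x')-g_j(x')\le-h/k+2\zeta=0$ for $i>j$. By (17), $Ax=A^{(j)}x$.

Run the method with round $j$ answered by $A^{(j)}$. Let $X_j$ consist of the points submitted in rounds $1,\dots,\min\{j,n\}$, together with the output if $j>n$. This finite random set does not depend on $v_j,\dots,v_k$.

Along any orthonormal sequence $\{b_l\}$, the variable $\max_{x\in X_j}|\langle x,b_l\rangle|$ tends to zero for every seed, and hence in probability. We can therefore choose successively unit vectors $v_j\perp f,v_0,\dots,v_{j-1}$ such that
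$$\max_{x\in X_j}|\langle x,v_j\rangle|\le\zeta$$
with probability at least $1-1/(2k)$.

With probability at least $1/2$, all $k$ inequalities hold. In that event every answer is a true value of $A$, so the run coincides with the run on $A$, and

$$\|\hat x-\bar x\|^2\ge\sum_{i>n}(h_i-\zeta)^2\ge\frac k2\cdot\frac{9h^2}{16}\ge\frac{9D\tau}{1600}\ge\frac{\mathcal E_n(\sigma)^2}{10^4}.\qquad\square$$

We now specialize Theorem 3.1 to splitting methods for (2). In the first corollary each $A_m$ is extended to $H$ as in Section 2, and $\rho$ refers to the extended operators. The extension changes neither $\Phi$ nor the iterates.

**Corollary 3.4.** *Let $B$ satisfy* (R1)-(R4), *let $B_m:H\to2^H$ be maximal monotone, and let $A_m:C\to H$ be $\nu_m$-inverse-strongly monotone. Assume that the set $\Phi$ in (2) is nonempty. Let $\alpha_n,\varphi_{n,m},\theta_n$ be as in Theorem 3.1, and let $\eta_n\ge\mu>0$ and $\mu\le\mu_{n,m}\le\bar\mu<2\nu_m$ for $1\le m\le N$. In (6), take any $y_n\in C$ satisfying (3), and any $t_{n,m}$ and $b_{n,m}\in B_mt_{n,m}$ satisfying*

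$$\langle\lambda-t_{n,m},\,t_{n,m}-y_n+\mu_{n,m}(A_my_n+b_{n,m})\rangle\ge0,\quad\forall\lambda\in C_n. \tag{18}$$

*Then these points are $C_n$-steps with tolerance $\beta=\max_m\bar\mu/(2\nu_m)$, and Theorem 3.1 applies.*

*Proof.* Each $M_m=A_m+B_m$ is maximal monotone. We argue by induction on $n$. If the first $n-1$ iterations consist of admissible steps, then (9) gives $C\cap\operatorname{int}C_n\ne\emptyset$. Hence Lemma 2.4 applies to $y_n$.

For the inclusions we use the known description of a forward-backward step by an enlargement; see [14]. Write $t=t_{n,m}$ and $u=A_my_n+b_{n,m}$. For $v\in B_mw$,

$$\begin{aligned}\langle u-A_mw-v,t-w\rangle&\ge\nu_m\|A_my_n-A_mw\|^2+\langle A_my_n-A_mw,t-y_n\rangle\\&\ge-\|t-y_n\|^2/(4\nu_m).\end{aligned}$$

Thus $u\in M_m^\varepsilon t$ with $\varepsilon=\|t-y_n\|^2/(4\nu_m)$. Put $s=t$ and $e=y_n-t-\mu_{n,m}u$. By (18), $\langle e,\lambda-s\rangle\le0$ on $C_n$, and (4) follows. □

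The choice $\theta_n=0$ and $t_{n,m}=Res^{B_m}_{\mu_{n,m}}(I-\mu_{n,m}A_m)y_n$ is the algorithm of [6]. Corollary 3.4 therefore contains [6, Theorem 3.1], read with $a>0$ and with convex weights bounded away from zero. These conditions are not written there, but its proof uses them.

If $d(x,\Phi)\le\kappa\rho(x)$ for $\|x-x^*\|\le D$, then Theorem 3.1(b) and (5) give, for that same algorithm,
$$\|x_{n+1}-x^*\|\le\frac{8\kappa^2D}{\gamma\sqrt n}.$$
With $\theta_n=1/2$, part (c) improves the dependence on $\kappa$ from $\kappa^2$ to $\kappa$. Each iteration evaluates each $A_m$ once, so Theorem 3.3 applies to these algorithms. In its range, the norm estimate in (c) is optimal up to a factor depending only on $a,b,\beta,\varphi,\theta$. For part (b), we claim sharpness only of the order $n^{-1/2}$ under a linear error bound.

With Tseng's correction [17], inverse-strong monotonicity can be dropped.

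**Corollary 3.5.** *In Corollary 3.4, let instead $A_m:H\to H$ be monotone and $L$-Lipschitz, and let $\bar\mu L<1$. Let $s_{n,m}$ and $b_{n,m}\in B_ms_{n,m}$ satisfy (18) with $s_{n,m}$ in place of $t_{n,m}$, and put*
$$t_{n,m}=s_{n,m}-\mu_{n,m}(A_ms_{n,m}-A_my_n).$$
*Then Theorem 3.1 applies with $\beta=(\bar\mu L)^2$.*

*Proof.* The sums $A_m+B_m$ are maximal monotone, and $y_n$ is treated as before. Take
$$u=A_ms_{n,m}+b_{n,m},\qquad\varepsilon=0,\qquad e=y_n-s_{n,m}-\mu_{n,m}(A_my_n+b_{n,m}).$$
Then $t_{n,m}=y_n-\mu_{n,m}u-e$ and $\|t_{n,m}-s_{n,m}\|\le\bar\mu L\|y_n-s_{n,m}\|$. Also $\langle e,\lambda-s_{n,m}\rangle\le0$ on $C_n$, so (4) holds. □

For variational inequalities, take $B_m=N_C$, the normal cone operator of $C$. By (9), $N_{C\cap C_n}=N_C+N_{C_n}$. Hence $P_{C\cap C_n}(y_n-\mu_{n,m}A_my_n)$ may be used as $t_{n,m}$ in Corollary 3.4 and as $s_{n,m}$ in Corollary 3.5.
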